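# Removing the Maximization Bias in Value Function Estimation at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov Decision Processes, Reinforcement Learning, Maximization Bias, Optimizer's Curse, Cross-Validation

## Abstract

We study the bias that arises when one data set is used both to choose a policy and to estimate its value. With $N$ samples per state-action pair, this bias can be of order $N^{-1/2}$ however many states there are. The standard deviation for a fixed policy is only of order $\sqrt{\kappa/N}$, where $\kappa$ is the largest share of time that a policy spends in one state. For discounted problems with unknown transitions and Normal reward noise, we show that the true value of the policy computed from *all* the data can be estimated from the same data with negligible bias and error $\sqrt{\kappa/N}$. The suppressed factors are polynomial in the horizon, the inverse noise level, the imbalance of the counts and the logarithm of the problem size. This rate is optimal, and it is unattainable for the optimal value. The estimator also selects a nearly best planner from a large family without sacrificing data.

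## 1. Introduction

A decision maker who fits a Markov Decision Process (MDP) to data and solves it obtains a policy, together with a forecast of what that policy will earn. The forecast tends to be too high, because optimization favors actions whose samples happened to be good. This is known as the maximization bias, or the optimizer's curse (Smith & Winkler, 2006; Bastani et al., 2026).

Mannor et al. (2004) gave second order formulas for the bias and variance of the value estimate of a *fixed* policy, and that case is now well developed (e.g., Grünewälder & Obermayer, 2011; Cheikhi & Russo, 2023; Mou & Qian, 2026). They left open how to estimate the bias caused by maximization, and how to take it into account when choosing a policy. These questions matter most in large problems. Averaging over many states reduces the variance, but the maximization biases of different states do not cancel.

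The usual remedy is to choose a policy on part of the data and evaluate it on the rest (Mannor et al., 2007; van Hasselt, 2013). This evaluates a different policy from the one that the full data would give. A second line of work develops large-sample inference for the optimal value (Luedtke & van der Laan, 2016; Shi et al., 2022; Lu et al., 2026). With many states and few samples per state, we will see that the optimal value cannot be estimated accurately.

The closest results correct the in-sample performance of optimization problems with a noisy objective and a known feasible set (Ito et al., 2018; Gupta & Rusmevichientong, 2021; Gupta et al., 2024; Chen et al., 2025). Their large-scale guarantees rely on separable or weakly coupled structure. In an MDP the feasible set is itself estimated, and every decision may depend on every sample.

We answer both questions for MDPs with Normal reward noise and an arbitrary transition graph. Our estimator runs a validation experiment at several holdout fractions and extrapolates to fraction zero. It works because of two properties of planning that we prove. The true value of the learned policy concentrates at the same rate as a fixed-policy estimate. Its expectation is, up to a negligible error, analytic in the holdout fraction, with a radius that depends only polylogarithmically on the number of states.

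Several of the tools are borrowed. Extrapolating from deliberately degraded data appears in Cook and Stefanski (1994) and, for learning curves, in Cortes et al. (1994). Using fresh samples at each time step follows Kearns and Singh (1999). Our distributional calculation is of Kac–Rice type, as in Skovgaard (1990), and it averages determinants over independent rows, an idea related to Dereziński and Mahoney (2019).

Sec. 2 sets up the model, and Sec. 3 uses a simple example to show what can be hoped for. Sec. 4 presents the estimator and the main theorem. The two properties are proved in Sec. 5, and Sec. 6 discusses limitations.

## 2. The Model

We describe the data and the planner, and then separate two quantities that are both called maximization bias.

### 2.1. Problem Setup

The MDP has $m$ states and $M$ state-action pairs. We write $z=(i,a)$, so that $i$ is always the state of the pair $z$. The transition row of $z$ is $P_z$ and its mean reward is $\bar R_z$. The discount factor is $\alpha\in[0,1)$, and $H=1/(1-\alpha)$. Policies are stationary and, unless stated otherwise, deterministic. The value function of $\pi$ is $Y^\pi=(I-\alpha P^\pi)^{-1}\bar R^\pi$, and the optimal one is $Y^*$.

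For a known probability vector $c$, let $J(\pi)=c^\top Y^\pi$, $J^*=c^\top Y^*$, and

$$\kappa=\max_{\pi,j}\ (1-\alpha)\big[c^\top(I-\alpha P^\pi)^{-1}\big]_j .$$

We always have $\kappa\ge 1/m$. If the concentrability coefficient relative to the uniform distribution is bounded, then $\kappa=O(1/m)$. The second order variance of a fixed-policy estimate is $O(H^4\kappa/N)$.

As in Mannor et al. (2004), the counts are given. Pair $z$ has $N_z$ i.i.d. samples, where $N\le N_z\le bN$, and different pairs are independent. The $k$th sample consists of a next state $j_{zk}\sim P_z$ and a reward

$$r_{zk}=R_{zk}+\sigma_z\zeta_{zk}.$$

Here $R_{zk}\in[0,1]$ may depend on $j_{zk}$ in any way, and $\zeta_{zk}$ is an independent standard Normal variable. The unknown $\sigma_z$ lie in $[\sigma,1]$, for a known $\sigma>0$. We fix a confidence parameter $\ell\ge10\log(2MN)$ and set

$$\Lambda=bH\ell/\sigma,\qquad \eta=e^{-\ell},\qquad T=\lceil H\ell\rceil,\qquad \varepsilon=4H^2\sqrt{\ell/N}.$$

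The planner solves the MDP with empirical transitions $\hat P_z$ and rewards $\hat R_z+o_z$. The offsets $o_z$ are nonrandom and satisfy $|o_z|\le H\sqrt{\ell/N}$. The choice $o=0$ is the ordinary plug-in planner, and $o_z\propto-1/\sqrt{N_z}$ is a pessimistic one. We denote the resulting value function and policy by $\hat Y$ and $\hat\pi$.

### 2.2. Two Types of Bias

The forecast $c^\top\hat Y$ can be compared with two targets.

1. *Bias relative to the chosen policy*: $c^\top\hat Y-J(\hat\pi)$. This is the shortfall that the decision maker will experience. The target $J(\hat\pi)$ is random, and is a discontinuous function of the data.

2. *Bias relative to the optimum*: $c^\top\hat Y-J^*$. This target is a fixed, continuous function of the model.

The first target looks harder to estimate, but it turns out to be far easier.

## 3. An Illustration

Let every state have two actions, both leading back to that state. Their mean rewards are $1/2\pm\theta_i/\sqrt{2N}$, where $|\theta_i|\le1$ and $N\ge2$, and the noise is standard Normal. Take $N_z=N$, $o=0$ and $c$ uniform, so that $\kappa=1/m$. The sufficient statistics are $\theta_i+\xi_i$, with independent standard Normal $\xi_i$. Writing $u=H/\sqrt{2N}$,

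$$J^*=\frac H2+\frac um\sum_i|\theta_i|,\qquad J(\hat\pi)=\frac H2+\frac um\sum_i\theta_i\operatorname{sign}(\theta_i+\xi_i).$$

Let $\phi$ and $\Phi$ be the standard Normal density and distribution function, and suppose that all $\theta_i=1$. The forecast exceeds $J(\hat\pi)$ by $2\phi(1)u$ on average, for every $m$.

Now hold out a fraction $p$ of the samples and use their average reward to estimate $J(\hat\pi)$. The bias has magnitude $2u(\Phi(1)-\Phi(\sqrt{1-p}))\ge\phi(1)up$, and the standard deviation of the error is at least $u(\sqrt{2/p}-1)/\sqrt m$. Every split therefore has error at least of order $um^{-1/3}$. Averaging over folds does not change the bias, so even leave-one-out validation has an error that does not vanish as $m$ grows.

The next bounds apply to all estimators.

**Proposition 3.1** *There is a universal $c_0>0$ such that, for all $N\ge2$ and all large $m$, the minimax root mean square error over MDPs with $\kappa=1/m$ is at least $c_0H\sqrt{\kappa/N}$ for $J(\hat\pi)$, and at least $c_0HN^{-1/2}\log\log m/\log m$ for $J^*$.*

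**Proof.** For the first bound, keep one action per state and give all states the same mean reward. The task is then to estimate $H$ times a Normal mean from $mN$ observations. For the second, use the family above. Cai and Low (2011) proved that the minimax mean square error for $m^{-1}\sum_i|\theta_i|$, given the observations $\theta_i+\xi_i$ with $|\theta_i|\le1$, is asymptotic to a positive constant times $(\log\log m/\log m)^2$. □

## 4. Extrapolated Validation

### 4.1. The estimator

For $p\in[0,1]$, draw independent $K_z\sim\mathrm{Bin}(\lfloor N_z/2\rfloor,p)$ and hold out the last $K_z$ samples of pair $z$. Let $\hat\pi_p$ be the policy computed, with the same offsets, from the remaining $n_z=N_z-K_z\ge N/2$ samples. Thus $\hat\pi_0=\hat\pi$.

To evaluate $\hat\pi_p$, let $B=\lfloor pN/(8T)\rfloor$. If some $K_z<BT$, set $\tilde J_p=0$. Otherwise form $B$ disjoint blocks. Each block contains $T$ held-out samples $(j_t(i),r_t(i))$, $0\le t<T$, of every pair $(i,\hat\pi_p(i))$. In each block compute

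$$\nu_0=c,\qquad \nu_{t+1}(j)=\sum_{i:\,j_t(i)=j}\nu_t(i),\qquad \check J=\sum_{t<T}\alpha^t\sum_i\nu_t(i)r_t(i),$$

and let $\tilde J_p$ be the average of $\check J$ over the blocks. The *median version* instead forms $\lceil8\ell\rceil$ equal groups of blocks, discarding any remainder, and takes the median of the group averages.

Finally, let $D=\lceil\ell\rceil$ and $q=\Lambda^{-C_0}$, and define

$$\tilde J=\sum_{k=1}^D\gamma_k\tilde J_{p_k},\qquad p_k=q\sin^2\frac{(2k-1)\pi}{4D},\qquad \gamma_k=\frac{(-1)^{k-1}}{D}\cot\frac{(2k-1)\pi}{4D}. \tag{1}$$

Computing $\tilde J$ takes $D$ additional calls to the planner. It does not require knowledge of $\kappa$.

**Theorem 4.1** *There are universal constants $C_0,C_1$ such that, for every MDP of Sec. 2 with $N\ge\Lambda^{C_1}$,*

$$\big|\mathbb E[\tilde J-J(\hat\pi)]\big|\le e^{-\ell/2},\qquad \mathbb E\big[(\tilde J-J(\hat\pi))^2\big]\le\Lambda^{C_1}\frac\kappa N .$$

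*The median version satisfies $|\tilde J-J(\hat\pi)|\le\Lambda^{C_1}\sqrt{\kappa/N}$ with probability at least $1-e^{-\ell/2}$.*

There is no assumption on action gaps, on uniqueness of the optimal policy, or on mixing. Suppose that $H$, $b$, $\sigma$ and the number of actions are fixed, that $\kappa=O(1/m)$, and that $N$ is a sufficiently large power of $\log m$. Then the value of the learned policy is estimated with error $m^{-1/2+o(1)}$. By Prop. 3.1 this is optimal, while the minimax error for $J^*$ decays only polylogarithmically.

A union bound turns the theorem into a rule for choosing among planners.

**Corollary 4.1** *Let $\mathcal O$ be a fixed finite family of offset vectors, and let $\hat\pi^o$ be the policy computed from all the data with offsets $o$. Choose $\hat o\in\mathcal O$ to maximize the median version of $\tilde J$. Under the assumptions of Theorem 4.1, with probability at least $1-|\mathcal O|e^{-\ell/2}$,*

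$$J(\hat\pi^{\hat o})\ge\max_{o\in\mathcal O}J(\hat\pi^o)-2\Lambda^{C_1}\sqrt{\kappa/N}.$$

The comparison is with the best planner for the realized data, and the family's size enters only through its logarithm. Planners can differ in value by order $N^{-1/2}$, as when an offset favors the first action in Sec. 3. Evaluation in the empirical model cannot detect this, since it always prefers $o=0$.

### 4.2. Reduction to two properties of planning

We write $x\lesssim y$ if $x\le\Lambda^Cy$ for a universal $C$. The exponent $C_1$ is chosen last. Hence a quantity that is $\lesssim N^{-1/2}$ may be assumed smaller than any previously specified negative power of $\Lambda$. In particular, $\varepsilon\le1/9$. We call a quantity *negligible* if it is $\lesssim M^2\eta$. Such a quantity is at most $NM^2\eta\le e^{-\ell/2}\le\kappa/N$.

Let $\mathcal J(p)=\mathbb E[J(\hat\pi_p)]$ be the learning curve. The two properties are as follows.

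**Proposition 4.1** *There are $p_0\gtrsim1$ and a function, analytic and bounded by $2H$ on the complex disc $|p|<p_0$, that differs negligibly from $\mathcal J$ on $[0,p_0)$.*

**Proposition 4.2** *For every $p\in[0,1]$, we have $|J(\hat\pi_p)-\mathcal J(p)|\lesssim\sqrt{\kappa/N}$ outside an event of negligible probability.*

**Proof of Theorem 4.1.** Choose $C_0$ so that $q\le p_0/3$. The $p_k$ are the Chebyshev nodes of $[0,q]$, and the $\gamma_k$ are the Lagrange weights for evaluation at $0$. So $\sum_k\gamma_kQ(p_k)=Q(0)$ for every polynomial $Q$ of degree less than $D$. Also $|\gamma_k|\le2$ and $p_k\ge q/(4D^2)\gtrsim1$. By Cauchy's estimates, the function of Prop. 4.1 is within $3H\cdot3^{-D}$ of such a polynomial on $[0,q]$. Therefore

$$\Big|\sum_k\gamma_k\mathcal J(p_k)-\mathcal J(0)\Big|\quad\text{is negligible.}\tag{2}$$

Fix $p=p_k$. Then $B\gtrsim N$, and by Chernoff's bound some $K_z<BT$ with probability at most $Me^{-pN/32}\le M\eta$. Otherwise, condition on the $K_z$ and the training samples, and write $\pi=\hat\pi_p$. The blocks are independent, and telescoping gives

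$$\check J-J(\pi)=\sum_{t<T}\alpha^t\sum_i\nu_t(i)\big(r_t(i)+\alpha Y^\pi_{j_t(i)}-Y^\pi_i\big)-\alpha^T\nu_T^\top Y^\pi .$$

The last term has magnitude at most $H\eta$. The double sum has mean zero and variance at most $2H^2\sum_t\alpha^{2t}\mathbb E\|\nu_t\|_2^2$.

Now $\mathbb E\|\nu_t\|_2^2$ is the probability that two particles, drawn independently from $c$ and moved by the maps $j_0,j_1,\dots$, have met by time $t$. They move independently until they meet. This probability is thus at most $\sum_{s\le t}\|c^\top(P^\pi)^s\|_2^2$, and the variance is at most

$$2H^3\|c^\top(I-\alpha P^\pi)^{-1}\|_2^2\le2H^5\kappa .$$

It follows that $\tilde J_p-J(\hat\pi_p)$ has negligible mean and second moment $\lesssim\kappa/N$. For the median version, Chebyshev's and Hoeffding's inequalities give an error $\lesssim\sqrt{\kappa/N}$ outside an event of negligible probability.

Since $0\le J\le H$, Prop. 4.2 also gives $\operatorname{var}J(\hat\pi_p)\lesssim\kappa/N$. All three claims now follow from Eq. (2), Prop. 4.2 at $0,p_1,\dots,p_D$, and the triangle inequality. □

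## 5. The Distribution of the Learned Policy

We represent the planner's output through independent uniform variables and a smooth map. All estimates then use the maximum norm, or a weighted version of it, and this keeps polynomial factors of $m$ out of the bounds.

### 5.1. An exact representation

Fix $p$, and let hats refer to the training samples. For $v\in\mathbb R^m$ put

$$\tau_{zk}(v)=v_i-\alpha v_{j_{zk}}-R_{zk}-o_z,\qquad x_z(v)=\frac1{\sigma_z\sqrt{n_z}}\sum_{k\le n_z}\tau_{zk}(v).$$

The empirical advantage is

$$A_z(v)=\hat R_z+o_z+\alpha\hat P_zv-v_i=\frac{\sigma_z}{\sqrt{n_z}}\big(\xi_z-x_z(v)\big),$$

where $\xi_z$ is standard Normal and independent of $(n_z,x_z)$. The vector $\hat Y$ is the unique solution of $\max_aA_{ia}(v)=0$ for all $i$. If $v'-v$ attains its maximum at $i$, then

$$A_{ia}(v')\le A_{ia}(v)-(v'_i-v_i)/H\quad\text{for all }a.\tag{3}$$

Define

$$F_z(v,p)=\mathbf P(A_z(v)\le0)=\mathbb E\,\Phi(x_z(v)),\qquad G_i=\prod_aF_{ia}.$$

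The function $F_z$ is entire in $v$ and polynomial in $p$. Gradients are row vectors, taken with respect to $v$. Differentiation gives

$$\nabla\log F_z=\lambda_zL_z,\qquad L_z=e_i^\top-\alpha\bar P_z,$$

where

$$f_z=\mathbb E\Big[\frac{\sqrt{n_z}}{\sigma_z}\phi(x_z)\Big],\qquad \lambda_z=\frac{f_z}{F_z},\qquad \bar P_z=\frac1{f_z}\mathbb E\Big[\frac{\sqrt{n_z}}{\sigma_z}\phi(x_z)\hat P_z\Big].$$

Note that $\bar P_z$ is a probability vector. Let $\lambda_i=\sum_a\lambda_{ia}$.

For any rows $L_z$ and any randomized policy $w$, let $L^w$ be the matrix with rows $\sum_aw_{ia}L_{ia}$, and set

$$\mu_{w,L}(\pi)=\frac{\det L^\pi}{\det L^w}\prod_iw_{i\pi(i)}.$$

These numbers sum to one, by multilinearity of the determinant.

**Lemma 5.1** *The map $G(\cdot,p)$ is a diffeomorphism from $\mathbb R^m$ onto $(0,1)^m$, and $U=G(\hat Y,p)$ is uniformly distributed. Given $\hat Y=v$, the law of $\hat\pi_p$ is $\mu_{w,L}$, where $w_{ia}=\lambda_{ia}/\lambda_i$ and all quantities are taken at $(v,p)$.*

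**Proof.** The Jacobian $\operatorname{diag}(G_i\lambda_i)L^w$ has positive determinant. By Eq. (3), $G$ is injective, and some coordinate of $G(v)$ approaches $0$ or $1$ as $\|v\|_\infty\to\infty$. Its image is therefore both open and closed in $(0,1)^m$.

The empirical value of a policy does not involve the $\xi_z$ of the unused pairs, so the empirical optimal policy is almost surely unique. We have $(\hat Y,\hat\pi_p)=(v,\pi)$ when $\xi_z=x_z(v)$ for the pairs used by $\pi$ and $\xi_z<x_z(v)$ for the others. Given the affine functions $x_z$, a change of variables shows that this outcome has density

$$\det\big[\phi(x_z(v))\nabla x_z\big]_{z\in\pi}\ \prod_{z\notin\pi}\Phi(x_z(v)).$$

The determinant is positive because $\det(I-\alpha\hat P^\pi)>0$. The rows and the remaining factors are all independent, so the unconditional density is

$$\det[\nabla F_z]_{z\in\pi}\prod_{z\notin\pi}F_z=\det[\nabla\log F_z]_{z\in\pi}\prod_iG_i .\tag{4}$$

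Summing over $\pi$ shows that $\hat Y$ has density $\det\nabla G$, so $U$ is uniform. Dividing Eq. (4) by this density gives the conditional law. □

Let $\Delta_z=Y_i^*-\bar R_z-\alpha P_zY^*\ge0$ be the true gap, and define

$$\mathcal V=\{v:\|v-Y^*\|_\infty\le\varepsilon\},\qquad \mathcal Q=[2M\eta,\,1-2M\eta]^m .$$

**Lemma 5.2** *If $G(v,p)\in\mathcal Q$, then $v\in\mathcal V$. With probability at least $1-2M\eta$, the policy $\hat\pi_p$ uses only pairs with $\Delta_z\le3\varepsilon$.*

**Proof.** The variable $A_z(Y^*)$ averages at least $N/2$ terms, each with mean $o_z-\Delta_z$ and sub-Gaussian variance parameter $H^2/4+1$. Hence, for either sign,

$$\mathbf P\big(\pm(A_z(Y^*)+\Delta_z)\ge\varepsilon/H\big)\le\eta .\tag{5}$$

If $v-Y^*$ has a maximum above $\varepsilon$ at $i$, Eqs. (3) and (5) give $G_i\ge1-M\eta$. If it has a minimum below $-\varepsilon$ at $i$, an optimal action gives $G_i\le\eta$. This proves the first claim.

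Outside the events in Eq. (5), we have $|\max_aA_{ia}(Y^*)|\le\varepsilon/H$ for all $i$, so $\hat Y\in\mathcal V$ by contraction. A chosen pair then satisfies $0=A_z(\hat Y)\le-\Delta_z+3\varepsilon$. □

Deleting the pairs with $\Delta_z>3\varepsilon$ preserves $Y^*$, does not increase $\kappa$, and changes $\hat\pi_p$ with negligible probability. **For the rest of Sec. 5 we therefore assume that all $\Delta_z\le3\varepsilon$**, keeping the parameters of Sec. 2 unchanged. Note also that $\mathbf P(U\notin\mathcal Q)\le4M^2\eta$ is negligible.

### 5.2. Estimates for a single pair

**Lemma 5.3** *For $v\in\mathcal V$ and $p\in[0,1]$:*

*i. $\sqrt N(1-F_z)\lesssim\lambda_z\lesssim\sqrt N$.*

*ii. $\bar P_z\le(1+1/(2T))P_z$ entrywise.*

*iii. $\|(\nabla^2\log F_z)y\|_1\lesssim\sqrt N\lambda_z(|y_i|+\alpha P_z|y|)$ for every vector $y$.*

**Proof.** Drop the index $z$, and let $g=\mathbb E\phi(x)$, so that $\sqrt{N/2}\,g\le f\le\sqrt{bN}\,g/\sigma$. We have $|\tau_k|\le2H$ and $|\mathbb E\tau_k|\le6\varepsilon$, and hence $\mathbb Ex^2\lesssim1$. Jensen's inequality gives $g\ge e^{-Q}$, for some $Q\lesssim1$ that does not depend on $v$, $p$ or $z$.

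Choose $4\le\Gamma\lesssim1$ such that $(1+|t|)e^{|t|}\phi(t)\le e^{-Q}$ for $|t|\ge\Gamma$. For $|t|\le1/\Gamma$ we have $|\phi'(x+t)|\le(1+|x|)e^{|x|/\Gamma}\phi(x)$. Splitting according to whether $|x|\le\Gamma$ gives the first inequality below, and the second follows from it:

$$\mathbb E\sup_{|t|\le1/\Gamma}|\phi'(x+t)|\le4\Gamma g,\qquad \mathbb E\sup_{|t|\le1/\Gamma}\phi(x+t)\le5g.\tag{6}$$

The variable $x$ is a function of at most $2bN$ independent inputs, namely the $(j_k,R_k)$ and the Bernoulli variables that sum to $K$. Changing one input moves $x$ by at most some $d\lesssim N^{-1/2}$, and we may assume $d\le1/\Gamma$.

*Part i.* The Efron–Stein inequality and Eq. (6) give $\operatorname{var}\Phi(x)\le5bNd^2g\lesssim g$. Since $\Phi(1-\Phi)\le\phi$,

$$F(1-F)=\mathbb E[\Phi(x)(1-\Phi(x))]+\operatorname{var}\Phi(x)\lesssim g.$$

Conversely, $\phi(t)\le(1+|t|)\Phi(t)$ gives $g\le(1+\Gamma)F+g/2$. Thus $g\lesssim F$.

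*Part ii.* Let $x^j$ be obtained by redrawing the first sample conditionally on its next state being $j$. Then $|x^j-x|\le d$. By exchangeability and Eq. (6),

$$f\bar P_j=P_j\,\mathbb E\Big[\frac{\sqrt n}{\sigma_z}\phi(x^j)\Big]\le P_j\Big(f+\frac{\sqrt{bN}}\sigma\,4\Gamma dg\Big).$$

The relative excess is $\lesssim N^{-1/2}$, and so is at most $1/(2T)$.

*Part iii.* The same argument gives $\mathbb E[|\phi'(x)|\hat P_j]\le4\Gamma gP_j$. The entries of $(\nabla^2F)y$ are those of

$$\mathbb E\big[(n/\sigma_z^2)\,\phi'(x)\,(y_i-\alpha\hat Py)\,(e_i^\top-\alpha\hat P)\big].$$

Its $\ell_1$ norm is therefore $\lesssim\sqrt Nf(|y_i|+\alpha P|y|)$. Now use $\nabla^2\log F=\nabla^2F/F-\lambda^2L^\top L$ with parts i and ii. □

We next allow complex arguments. Fix $v\in\mathcal V$, take $\lambda_z$ and $L_z$ at $(v,0)$, and define

$$\Theta_z(y,p)=\frac{\sqrt N}{\lambda_z}\log\frac{F_z(v+y/\sqrt N,\,p)}{F_z(v,0)} .$$

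**Lemma 5.4** *There is $s\gtrsim1$, independent of $v$ and $z$, such that $\Theta_z$ is analytic on the complex polydisc $\|y\|_\infty,|p|\le s$, and satisfies there*

$$\|\nabla_y\Theta_z(y,p)-L_z\|_1\le\frac1{12H^4},\qquad|\Theta_z(0,p)|\lesssim|p|.$$

**Proof.** Keep the notation of the previous proof, with $x,g,f,F$ taken at $(v,0)$. Let

$$\Xi(y,\theta)=F_z(v+y/\sqrt N,\theta^2)-F .$$

On $\|y\|_\infty,|\theta|\le\rho$, for a small $\rho\gtrsim1$, we bound $\Xi$ sharply at real points and crudely at complex points. We then interpolate between the two bounds.

*Real arguments.* Let $x'$ be the value of $x_z(v+y/\sqrt N)$ after holding out $K$ samples with $p=\theta^2$. Apply the Chernoff and Hoeffding inequalities, noting that $N\rho^2$ is much larger than $Q$. Outside an event of probability $e^{-Q}$, we have $K\le\rho^2N_z$ and $|x|\lesssim1$, and the sum $\Sigma$ of the omitted $\tau_k(v)$ satisfies $|\Sigma|\lesssim\rho\sqrt N$. In that case

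$$|x'-x|\le\frac{2\rho\sqrt b}\sigma+\frac{|\Sigma|}{\sigma\sqrt n}+\Big(\sqrt{N_z/n}-1\Big)|x|\lesssim\rho .$$

The implied factor does not depend on $\rho$, so we can choose $\rho$ to make this at most $1/\Gamma$. Eq. (6) then gives $|\Xi|\le e^{-Q}+5g/\Gamma\le3g$.

*Complex arguments.* Write $\iota=\sqrt{-1}$, $k=\lfloor N_z/2\rfloor$, and $Z=\sigma_z\zeta-\tau_1(v+y/\sqrt N)$. For real $t$ put

$$\psi(t)=\mathbb Ee^{\iota tZ/\sqrt N},\qquad \chi(t)=\psi^{N_z-k}\big(\psi+p(1-\psi)\big)^k .$$

For real $y$ and $p\in[0,1]$, $\chi$ is the characteristic function of $n_zA_z/\sqrt N$. Fourier inversion gives

$$F_z(v+y/\sqrt N,p)=\frac12-\int_0^\infty\frac{\chi(t)-\chi(-t)}{2\pi\iota t}\,dt.\tag{7}$$

Now let $\|y\|_\infty\le1$ and $|p|\le\rho^2$ be complex. Then $|\operatorname{Im}Z|\le2/\sqrt N$, $|\mathbb EZ|\lesssim N^{-1/2}$, and $\mathbb E|Z|^2\lesssim1$. Consequently

$$|\psi|\le e^{(2|t|-\sigma^2t^2/2)/N},\qquad |1-\psi|\lesssim(|t|+t^2)/N .$$

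The second bound follows from Taylor's formula when $|t|\le N$, and from $|\psi|\le1$ otherwise. Hence

$$|\chi(t)|\le\exp\big(2b|t|-\sigma^2t^2/4+k\rho^2|1-\psi|\big)\le\exp(3b|t|-\sigma^2t^2/8),$$

after decreasing $\rho\gtrsim1$ if necessary. For $|t|\le1$ we also have $|\chi-1|\le e^{2N_z|1-\psi|}-1\le|t|e^{\Lambda^C}$.

The integral in Eq. (7) thus converges uniformly, and the identity extends analytically to these complex arguments. Since $g\ge e^{-Q}$, we obtain $|\Xi|\le3ge^{Q'}$ for some $1\le Q'\lesssim1$.

*Interpolation.* We use the two-constants theorem on a half disc (see Ransford, 1995). If $\varphi$ is analytic on the closed unit disc, with $|\varphi|\le e^{Q'}$ there and $|\varphi|\le1$ on $[-1,1]$, then

$$\log|\varphi(\iota t)|\le(4/\pi)Q'\arctan t\le2Q't\qquad(0\le t\le1).$$

Given a point $\mathbf a+\iota\mathbf b$ of maximum norm at most $\rho'=\rho/(4Q')$, apply this to $\varphi(t)=\Xi(\mathbf a+2Q't\,\mathbf b)/(3g)$ at the point $\iota/(2Q')$. It follows that $|\Xi(\mathbf a+\iota\mathbf b)|\le9g$.

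So $F_z(v+y/\sqrt N,p)-F$ is bounded by $9g\lesssim F$ on the polydisc of radius $\rho'^2$, and it vanishes at the center. By the Schwarz lemma it is bounded by $F/2$ on a smaller polydisc, still of radius $\gtrsim1$. There $\Theta_z$ is analytic, and $|\Theta_z|\le18\sqrt Ng/f\le26$.

The $\ell_1$ norm of a gradient is the largest derivative along a direction of maximum norm one. Cauchy's estimate therefore gives $\|\nabla_y\Theta_z\|_1\lesssim1$ on the polydisc of half this radius. Since $\Theta_z(0,0)=0$ and $\nabla_y\Theta_z(0,0)=L_z$, both claims follow from the Schwarz lemma. □

### 5.3. Averaging over policies

Let $\mathcal R(\pi)=J^*-J(\pi)$ be the regret, and let $\Psi(w,L)=\sum_\pi\mu_{w,L}(\pi)\mathcal R(\pi)$.

Put $\beta=\alpha(1+1/T)\le1-1/(2H)$. Call a vector $h\ge0$ a *weight* if $\beta P_zh\le h_i$ for every pair $z$. The all-ones vector is a weight. So is the optimal value function $h^j$ of the problem with discount $\beta$ and a unit reward at state $j$ only. We have $h^j_j\ge1$, and splitting the discounted sum at time $T$ gives

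$$c^\top h^j\le eH\kappa+\beta^T/(1-\beta)\lesssim\kappa.\tag{8}$$

**Lemma 5.5** *Let $L_z=e_i^\top-\alpha\bar P_z$, for probability vectors $\bar P_z\le(1+1/(2T))P_z$. For every randomized policy $w$:*

*i. If complex rows satisfy $\|L'_z-L_z\|_1\le1/(12H^4)$ for all $z$, then $L'^w$ is invertible and $|\Psi(w,L')|\le9H\varepsilon$.*

*ii. If $h$ is a weight and $\|\dot L_z\|_1\le h_i$ for all $z$, then the derivative of $\Psi(w,\cdot)$ at $L$ in direction $\dot L$ has magnitude $\lesssim c^\top h/\sqrt N$.*

*iii. If $w'$ differs from $w$ at only one state, then $|\Psi(w',L)-\Psi(w,L)|\lesssim\kappa/\sqrt N$.*

*iv. The variance of $\mathcal R$ under $\mu_{w,L}$ is $\lesssim\kappa/N$.*

**Proof.** For a path $\omega=(z_0,\dots,z_t)$ with states $i_0,\dots,i_t$, let

$$W(\omega)=\alpha^tc_{i_0}P_{z_0i_1}\cdots P_{z_{t-1}i_t}\Delta_{z_t}.$$

The regret is the expected discounted sum of gaps, so $\mathcal R(\pi)$ is the sum of $W(\omega)$ over the paths that $\pi$ follows. Let $\mu(\omega)$ be the mass of the policies that follow $\omega$. Then

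$$\Psi=\sum_\omega W(\omega)\mu(\omega),\qquad \sum_{\omega\text{ with }t\text{ steps}}W(\omega)\mu_{w,L}(\omega)\le3\varepsilon\alpha^t .\tag{9}$$

We may discard paths that prescribe two actions at one state. Let $w[\omega]$ follow $\omega$ at the states of $\omega$ and agree with $w$ elsewhere. By multilinearity,

$$\mu(\omega)=\frac{\det L^{w[\omega]}}{\det L^w}\prod_{z\in\omega}w_z,\tag{10}$$

where the product is over distinct pairs. Moreover, conditioning $\mu_{w,L}$ on following $\omega$ gives $\mu_{w[\omega],L}$.

Replace the rows one at a time. The determinant ratio becomes a product of factors $L_zXe_i$, one for each distinct pair of $\omega$, where $X=(L^{\tilde w})^{-1}$ for an intermediate randomized policy $\tilde w$. Such an $X$ is a matrix of discounted visit counts. Thus $\|X\|_\infty=H$, $0\le X_{ki}\le X_{ii}$ and $X_{ii}\ge1$, which gives

$$L_zXe_i\ge(1-\alpha)X_{ii}\ge1/H.\tag{11}$$

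*Part i.* Put $\delta=1/(12H^4)$. The perturbed inverses satisfy $\|X'\|_\infty\le2H$ and $\|X'-X\|_\infty\le2H^2\delta$. Each factor moves by at most $6H^2\delta$, which by Eq. (11) is at most a fraction $1/(2H)$ of its value. Eq. (9) gives

$$|\Psi(w,L')|\le3\varepsilon\sum_t\alpha^t\big(1+1/(2H)\big)^{t+1}\le9H\varepsilon .$$

*Part ii.* Both $\alpha\bar P_zh$ and $\alpha P_zh$ are at most $(1-1/(4T))h_i$. Hence $Xh\le4Th$ and $(I-\alpha P^\pi)^{-1}h\le4Th$. The derivative of a factor is

$$\dot L_zXe_i-L_zX\dot L^{\tilde w}Xe_i .$$

Since $|\dot L^{\tilde w}Xe_i|\le Hh$ entrywise, its magnitude is at most $(H+8HT)h_i$. Together with Eq. (11), this yields

$$|\dot\mu(\omega)|\lesssim\mu(\omega)\sum_{k\le t}h_{i_k}.\tag{12}$$

Multiplying by $W(\omega)$ and summing over paths,

$$|\dot\Psi|\lesssim\varepsilon H\max_\pi c^\top(I-\alpha P^\pi)^{-1}h\lesssim c^\top h/\sqrt N .$$

*Part iii.* Let $j$ be the state in question. Under any policy, the paths that visit $j$ contribute between $0$ and $3\varepsilon H^2\kappa$. For the other paths, move linearly from $w$ to $w'$. The product in Eq. (10) is constant. Only row $j$ of each $L^{\tilde w}$ moves, with $\ell_1$ speed at most $2\le2h^j_j$. So Eq. (12) holds for these paths with $h=h^j$, at every point of the segment. Summing as in part ii and using Eq. (8) proves the claim.

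*Part iv.* Expand one copy of $\mathcal R$ into paths and apply part iii at most $t+1$ times:

$$\operatorname{var}\mathcal R=\sum_\omega W(\omega)\mu(\omega)\big(\Psi(w[\omega],L)-\Psi(w,L)\big)\lesssim\sum_t\varepsilon\alpha^t(t+1)\frac\kappa{\sqrt N}\lesssim\frac\kappa N.\qquad\square$$

### 5.4. Smoothness and concentration

**Proof of Proposition 4.1.** Fix $u\in\mathcal Q$, and let $v\in\mathcal V$ solve $G(v,0)=u$. Take $w$, $L$ and $X=(L^w)^{-1}$ at $(v,0)$. Let $\Theta^w$ be the vector with entries $\sum_aw_{ia}\Theta_{ia}$. If $\Theta^w(y,p)=0$, then $G(v+y/\sqrt N,p)=u$.

By Lemma 5.4, the map $y\mapsto y-X\Theta^w(y,p)$ has Lipschitz constant at most $1/2$ on the complex ball $\|y\|_\infty\le s$. Its value at $0$ has norm $\lesssim|p|$. There is therefore $p_0\gtrsim1$, independent of $u$, such that it maps the ball into itself whenever $|p|<p_0$.

Its fixed point $y(p)$ is a uniform limit of iterates from $0$. Hence $y(p)$ is analytic in $p$, continuous in $u$, and real for real $p$. Put $L'_z(p)=\nabla_y\Theta_z(y(p),p)$. By Lemma 5.5(i), the function

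$$\mathcal A(p)=\int_{\mathcal Q}\Psi(w,L'(p))\,du$$

is analytic on $|p|<p_0$, with $|\mathcal A|\le9H\varepsilon\le H$.

For $p\in[0,p_0)$, the point $v+y(p)/\sqrt N$ is the unique preimage of $u$ under $G(\cdot,p)$, and there $\nabla\log F_z=\lambda_zL'_z(p)$. By Eq. (4), the integrand equals $\mathbb E[\mathcal R(\hat\pi_p)\mid U=u]$. Since $U$ is uniform for every $p$, the function $J^*-\mathcal A(p)$ differs negligibly from $\mathcal J(p)$. □

**Proof of Proposition 4.2.** Fix $p$, and define

$$\bar{\mathcal R}(u)=\mathbb E[\mathcal R(\hat\pi_p)\mid U=u],\qquad S_k(u)=u_k(1-u_k)\,\partial_k\bar{\mathcal R}(u).$$

Let $u\in\mathcal Q$, and take $w,L,\lambda,X$ at its preimage $v\in\mathcal V$. Move $u$ with velocity $\dot u_k=u_k(1-u_k)y_k$, where $|y|\le h$ for a weight $h$. Differentiating $\log G(v,p)=\log u$ gives

$$\dot v=X\operatorname{diag}\big((1-u_k)/\lambda_k\big)\,y .$$

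By Lemma 5.3(i), $1-u_k\le\sum_a(1-F_{ka})\lesssim\lambda_k/\sqrt N$. Since $Xh\le4Th$, we get $|\dot v|\lesssim h/\sqrt N$.

By Eq. (4), we may describe the changing conditional law by keeping $w$ and $\lambda$ fixed and moving the rows $\nabla\log F_z/\lambda_z$. Lemma 5.3(iii) shows that their $\ell_1$ speed is $\lesssim h_i$. Lemma 5.5(ii) then gives

$$\Big|\sum_ky_kS_k\Big|\lesssim c^\top h/\sqrt N .$$

The all-ones weight gives $\|S\|_1\lesssim N^{-1/2}$. Taking $y=e_j$ and $h=h^j$ gives $\|S\|_\infty\lesssim\kappa N^{-1/2}$. Thus $\|S\|_2^2\lesssim\kappa/N$ throughout $\mathcal Q$.

Condition on $U\in\mathcal Q$. Consider the Doob martingale of $\mathcal R(\hat\pi_p)$ that reveals $U_1,\dots,U_m$ and then $\hat\pi_p(1),\dots,\hat\pi_p(m)$. We bound its jumps and its conditional variances.

*Jumps.* In the first phase they are at most $2\ell\sup_{\mathcal Q}\|S\|_\infty$, by integrating along one coordinate. In the second phase, each step replaces one row of $w$ by a point mass, so Lemma 5.5(iii) applies. All jumps are $\lesssim\kappa/\sqrt N$.

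*Variances.* Hardy's inequality states that $\int_0^l\varphi^2\le4\int_0^lt^2\varphi'(t)^2\,dt$ when $\varphi(l)=0$. Apply it to the two halves of each coordinate interval, and then use the Efron–Stein inequality. Given any subset of the coordinates, this bounds the variance of $\bar{\mathcal R}(U)$ by $16\sup_{\mathcal Q}\|S\|_2^2$. Together with Lemma 5.5(iv), which holds for every $w$, this shows that the conditional variance of $\mathcal R(\hat\pi_p)$ is $\lesssim\kappa/N$ at every stage.

Choose $\delta\lesssim\sqrt{\kappa/N}$ that bounds all jumps and all conditional standard deviations. We finish with the John–Nirenberg stopping argument. After any stopping time, Kolmogorov's inequality shows that the martingale travels a further distance $2\delta$ with conditional probability at most $1/4$. When it first does so, it has traveled at most $3\delta$. Its total displacement therefore exceeds $3\delta\lceil\ell\rceil$ with probability at most $4^{-\lceil\ell\rceil}\le\eta$. Removing the conditioning changes probabilities and expectations negligibly. □

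## 6. Concluding Remarks

Up to the factors in $\Lambda$, the value of a policy that was optimized on the data can be estimated at the same minimax rate as the value of a policy fixed in advance. The decision maker can use all the data for planning, obtain an essentially unbiased forecast, and tune the planner against that forecast. The distance to the optimum remains hard to estimate, by Prop. 3.1.

The theorem settles the dependence on $\kappa$ and $N$ up to logarithms. The exponents $C_0$ and $C_1$ produced by the proof are large, so it does not provide practical constants. The sharp dependence on the horizon is open.

The Normal component of the rewards is what makes the learning curve smooth. If it is absent, it can be added artificially, in the spirit of the perturbed planning of Li et al. (2020). This moves each empirical reward by about $\sigma/\sqrt N$, and the theorem then applies to the perturbed planner. We have not treated the unperturbed planner with discrete rewards, severely unbalanced counts, or adaptively collected data.
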